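# Rigidity of the mildly inertial subgradient extragradient method with two small constant inertial parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified mildly inertial subgradient extragradient method for pseudomonotone equilibrium problems and nonexpansive fixed point problems passes two extrapolation steps through a nonexpansive mapping. It is known to converge weakly when its inertial parameters $\gamma_m,\theta_m$ are summable. We fix this mapping $T$ on a real Hilbert space of dimension at least two and determine when the parameters can be small positive constants. If $T$ is affine with self-adjoint linear part, all small constants give weak convergence on every admissible problem. For every other nonexpansive $T$, smooth or not, every sufficiently small pair of positive constants fails on some admissible problem, from an open set of starting points. How small the pair must be depends on $T$. The obstruction is the interaction of the two steps: in finite dimensions, a single small constant step is safe exactly when $T$ is a gradient. For gradients and nonincreasing parameters tending to zero, the condition $\sum(\gamma_m\theta_m)^2<\infty$ suffices. When $\gamma_m=\theta_m=m^{-a}$, the method converges for all nonexpansive gradients and all admissible problems if and only if $a>1/4$.

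**Keywords:** subgradient extragradient; mildly inertial; equilibrium problem; fixed point problem; rigidity; periodic orbit

**Mathematics Subject Classification:** 47H09, 47J25, 65K15, 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $g$ be a bifunction vanishing on the diagonal. The equilibrium problem [5, 17] asks for $x^*\in C$ such that

$$g(x^*,w)\ge 0\qquad\forall w\in C. \tag{1.1}$$

We write $EP(g)$ for its solution set. Variational inequalities, convex programs and Nash games can all be put in this form. If a further constraint is described by a nonexpansive mapping $S$ with fixed point set $F(S)$, one looks for a point of $\Omega=EP(g)\cap F(S)$.

For pseudomonotone $g$, the basic tool is the extragradient method of Quoc et al. [20]. Following Censor et al. [7], Hieu [12] moved its second subproblem to a half-space. Yang and Liu [21] then gave a step-size rule that does not require the Lipschitz-type constants of $g$.

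Inertial extrapolation goes back to Polyak [19]. Alvarez and Attouch [2] showed that the proximal point method tolerates a constant inertial parameter below $1/3$. Non-summable parameters are also allowed in Krasnoselskii–Mann iterations [9, 15] and in double inertial subgradient extragradient methods [22]. In these works the extrapolation is a multiple of a difference of iterates. Ceng et al. [6] let nonexpansive mappings enter the extrapolation, and Akutsah et al. [1] combined this idea with double inertia:

$$\begin{cases} w_m=x_m+\gamma_m(T_mx_m-T_mx_{m-1}),\\ z_m=w_m+\theta_m(T_mw_m-T_mx_{m-1}).\end{cases} \tag{1.2}$$

They apply a self-adaptive subgradient extragradient step and a Mann step to $z_m$, and obtain weak convergence when $\sum\gamma_m<\infty$ and $\sum\theta_m<\infty$.

Under this condition the inertial terms are summable perturbations, so the theory does not distinguish one choice of $T_m$ from another. The role of $T_m$ is supported in [1] only by experiments, in which $T_m$ is a multiple of the identity. Terms $Tx_m-Tx_{m-1}$ with non-vanishing coefficients do appear in [3, 14, 16], but there $T$ is tied to the problem or to the kernel of the resolvent. This leaves the following question.

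*Which nonexpansive mappings $T_m=T$, chosen independently of the problem, allow the inertia in (1.2) to persist?*

We prove three results, for $\dim H\ge2$ and the problems described in Assumption 3.1.

1. **Two constant parameters (Theorem 4.2).** For all sufficiently small $\gamma,\theta>0$, with a threshold that may depend on $T$, the method converges on every problem if and only if $T$ is affine with self-adjoint linear part. For a non-affine gradient, such as the projection onto a half-space or a ball, some problem has an attracting cycle of period two.
2. **One constant parameter (Corollary 4.1).** If one step is switched off and $H$ is finite dimensional, the corresponding condition is only that $T$ be a gradient. The rigidity in the first result therefore comes from nesting the two steps.
3. **Vanishing parameters (Theorems 4.1 and 4.3).** For gradients and nonincreasing null parameters, $\sum(\gamma_m\theta_m)^2<\infty$ suffices. For $\gamma_m=\theta_m=m^{-a}$ this replaces the requirement $a>1$ of [1] by $a>1/4$. The exponent $1/4$ is sharp in the class of gradients.

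The convergence proof combines known devices: the energy method of [2], the three-point identity [8], the weak continuity argument for Bregman monotone sequences [4], and the treatment of square-summable relative errors in [11]. Cycles have been used to disprove convergence of momentum methods in [10, 13]. The new ingredients are a construction that turns a linear independence condition on $T$ into an attracting cycle, a rigidity theorem for gradients that never satisfy this condition, and the example showing that $1/4$ is sharp.

Section 2 collects the tools and Section 3 describes the method. Section 4 contains the results and their proofs. Two explicit examples follow in Section 5, and Section 6 concludes.

## 2. Preliminaries

**Definition 2.1.** A bifunction $g:H\times H\to\mathbb R$ is

(a) *pseudomonotone on $C$* if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;

(b) *of Lipschitz type* if there are $c_1,c_2>0$ such that, for all $x,y,z\in H$,
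$$g(x,z)-g(x,y)-g(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2.$$

A mapping $T:H\to H$ is a *gradient* if $T=\nabla\varphi$ for a Fréchet differentiable $\varphi$, which need not be convex. Metric projections and proximal mappings are gradients. A continuous affine mapping is a gradient exactly when its linear part is self-adjoint.

**Lemma 2.1** ([8]). *Let $\nabla\varphi$ be nonexpansive and put $D(p,x)=\varphi(p)-\varphi(x)-\langle\nabla\varphi(x),p-x\rangle$. Then $|D(p,x)|\le\frac12\|p-x\|^2$ and*

$$\langle \nabla\varphi(x)-\nabla\varphi(y),x-p\rangle=D(p,x)-D(p,y)+D(x,y). \tag{2.1}$$

The identity follows by expansion and does not use convexity. We also use three standard facts.

- If $V_m,b_m,\omega_m\ge0$, $\sum\omega_m<\infty$ and $V_{m+1}\le(1+\omega_m)V_m-b_m$, then $V_m$ converges and $\sum b_m<\infty$.
- If $S$ is nonexpansive, $u_m\rightharpoonup u$ and $u_m-Su_m\to0$, then $Su=u$.
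- A Lipschitz curve in $H$ is differentiable almost everywhere and is the integral of its derivative.

**Lemma 2.2.** *Let $T:H\to H$ be nonexpansive and not a gradient. Then there are a point $p$ and a two-dimensional subspace $C$, with orthogonal projection $\Pi$, such that the map $C\ni x\mapsto\Pi T(p+x)$ is differentiable at $0$ with a non-symmetric derivative.*

*Proof.* If the circulation of $T$ around every triangle were zero, $T$ would be the gradient of $x\mapsto\int_0^1\langle T(tx),x\rangle\,dt$. So some triangle has nonzero circulation. In its plane, the tangential part of $T$ is Lipschitz, hence differentiable almost everywhere by Rademacher's theorem. By Green's formula, its curl is nonzero at some point $p$ of differentiability. ∎

## 3. The algorithm

**Assumption 3.1.** A problem $(C,g,S)$ is *admissible* if $C\subset H$ is nonempty, closed and convex, and:

1. $g:H\times H\to\mathbb R$ is of Lipschitz type and pseudomonotone on $C$, and $g(x,x)=0$ for all $x\in H$;
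2. $g(\cdot,y)$ is sequentially weakly upper semicontinuous on $C$ for each $y\in C$;
3. $g(x,\cdot)$ is convex and continuous for each $x\in H$;
4. $S:H\to H$ is nonexpansive and $\Omega=EP(g)\cap F(S)\ne\emptyset$.

Throughout, $\tau_1>0$ and $\mu,\beta\in(0,1)$ are arbitrary but fixed, and $T:H\to H$ is nonexpansive.

**Algorithm 3.1.**

**Step 0.** Choose $x_0,x_1\in H$ and $\gamma_m,\theta_m\ge0$.

**Step 1.** Compute
$$w_m=x_m+\gamma_m(Tx_m-Tx_{m-1}),\qquad z_m=w_m+\theta_m(Tw_m-Tx_{m-1}),$$
$$y_m=\operatorname*{argmin}_{u\in C}\Big\{\tau_mg(z_m,u)+\tfrac12\|u-z_m\|^2\Big\}.$$

**Step 2.** Take $\psi_m\in\partial g(z_m,\cdot)(y_m)$ with $z_m-\tau_m\psi_m-y_m\in N_C(y_m)$, and compute
$$C_m=\{w:\langle z_m-\tau_m\psi_m-y_m,w-y_m\rangle\le0\},$$
$$u_m=\operatorname*{argmin}_{u\in C_m}\Big\{\tau_mg(y_m,u)+\tfrac12\|u-z_m\|^2\Big\},\qquad x_{m+1}=(1-\beta)u_m+\beta Su_m.$$
With $\Delta_m=g(z_m,u_m)-g(z_m,y_m)-g(y_m,u_m)$, set

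$$\tau_{m+1}=\begin{cases}\min\Big\{\tau_m,\dfrac{\mu(\|z_m-y_m\|^2+\|u_m-y_m\|^2)}{2\Delta_m}\Big\},&\Delta_m>0,\\ \tau_m,&\text{otherwise.}\end{cases}\tag{3.1}$$

**Remark 3.1.** This is Algorithm 3.1 of [1] with $T_m=T$ and $\beta_m=\beta$. Our $\mu$ is the quotient $\mu/(2\lambda)$ used there. We define $g$ and $S$ on the whole space because $z_m$ and $u_m$ may leave $C$. We write the proximal term of the second subproblem as $\frac12\|u-z_m\|^2$, as in the analysis of [1], and we omit the stopping test.

**Remark 3.2.** Our counterexamples have the form $g(x,y)=\langle G(x),y-x\rangle$, where $G$ is $L$-Lipschitz, has finite-dimensional range and depends on finitely many coordinates. Such a $g$ is of Lipschitz type and satisfies conditions 2 and 3. Moreover,
$$y_m=P_C(z_m-\tau_mG(z_m)),\qquad u_m=P_{C_m}(z_m-\tau_mG(y_m)),$$
and $\Delta_m=\langle G(z_m)-G(y_m),u_m-y_m\rangle$. If $\tau_1L\le\mu$, then $\tau_m=\tau_1$ for all $m$.

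We use the notation
$$d_m=x_m-x_{m-1},\qquad s_m=\gamma_m+\theta_m,\qquad\eta_m=\gamma_m\theta_m,\qquad\sigma_m=s_m+\eta_m,$$
and drop the index when the parameters are constant. Step 1 gives

$$z_m=x_m+s_m(Tx_m-Tx_{m-1})+e_m,\qquad e_m=\theta_m(Tw_m-Tx_m),\qquad\|e_m\|\le\eta_m\|d_m\|. \tag{3.2}$$

In particular, $\|z_m-x_m\|\le\sigma_m\|d_m\|$. Finally, put
$$\kappa=\tfrac13\min\Big\{\tfrac{1-\mu}2,\ \beta(1-\beta)\Big\}\le\tfrac1{12}.$$

## 4. Convergence analysis

### 4.1. Sufficient conditions

The first lemma is standard; compare [1, 21].

**Lemma 4.1.** *For an admissible problem, put $\rho_m^2=\|z_m-y_m\|^2+\|y_m-u_m\|^2+\|u_m-Su_m\|^2$. For all large $m$ and all $p\in\Omega$,*

$$\|x_{m+1}-p\|^2\le\|z_m-p\|^2-3\kappa\rho_m^2\le\|z_m-p\|^2-\kappa\|x_{m+1}-z_m\|^2. \tag{4.1}$$

*If $\rho_m\to0$, then the weak limit of every weakly convergent subsequence of $\{z_m\}$ lies in $\Omega$.*

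*Proof.* The sequence $\tau_m$ is nonincreasing and at least $\min\{\tau_1,\mu/(2\max\{c_1,c_2\})\}$. Hence $\tau_m/\tau_{m+1}\to1$. Optimality of $u_m$ over $C_m\supset C$, and the subgradient inequality together with $u_m\in C_m$, give

$$\tau_m\big(g(y_m,w)-g(y_m,u_m)\big)\ge\langle z_m-u_m,w-u_m\rangle\qquad\forall w\in C, \tag{4.2}$$

$$\tau_m\big(g(z_m,u_m)-g(z_m,y_m)\big)\ge\langle z_m-y_m,u_m-y_m\rangle. \tag{4.3}$$

Take $w=p$, note that $g(y_m,p)\le0$ by pseudomonotonicity, and add the two inequalities. With (3.1), this yields
$$\|u_m-p\|^2\le\|z_m-p\|^2-\Big(1-\frac{\mu\tau_m}{\tau_{m+1}}\Big)\big(\|z_m-y_m\|^2+\|u_m-y_m\|^2\big).$$
We also have $\|x_{m+1}-p\|^2\le\|u_m-p\|^2-\beta(1-\beta)\|u_m-Su_m\|^2$ and $\|x_{m+1}-z_m\|^2\le3\rho_m^2$. This proves (4.1).

Suppose that $\rho_m\to0$ and $z_{m_k}\rightharpoonup x^*$. Then $y_{m_k}$ and $u_{m_k}$ also converge weakly to $x^*$, so $x^*\in C\cap F(S)$. By (4.3) and the Lipschitz-type condition, $\liminf g(y_m,u_m)\ge0$. Then (4.2) gives $\liminf g(y_{m_k},w)\ge0$ for each $w\in C$. Weak upper semicontinuity gives $g(x^*,w)\ge0$. ∎

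**Theorem 4.1.** *On every admissible problem and from every starting pair, Algorithm 3.1 converges weakly to a point of $\Omega$ in each of the following cases.*

*(a) $T$ is affine with self-adjoint linear part, the parameters are constant, and $\sigma\le\kappa/5$.*

*(b) $T$ is a gradient, $\sum|s_{m+1}-s_m|<\infty$, $\sum\eta_m^2<\infty$, and $s=\lim s_m\le\kappa/5$. If $s>0$, assume also that $T$ is sequentially weakly continuous.*

*Proof.* In case (a), let $B$ be the linear part of $T$. Then $z_m=x_m+(sB+\eta B^2)d_m$. If $\sigma>0$, the operator $(sB+\eta B^2)/\sigma$ is a weakly continuous nonexpansive gradient. The iteration is therefore an instance of (b), with this operator in place of $T$ and with parameters $(\sigma,0)$. The case $\sigma=0$ is already covered by (b).

We prove (b). Fix $p\in\Omega$ and put $a_m=\|x_m-p\|^2$. By (3.2) and Lemma 2.1,
$$\|z_m-p\|^2\le a_m+2s_m\big[D(p,x_m)-D(p,x_{m-1})\big]+\Big(s_m+\sigma_m^2+\frac\kappa8\Big)\|d_m\|^2+\frac{8\eta_m^2}{\kappa}a_m,$$
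where we used $2\langle e_m,x_m-p\rangle\le\frac\kappa8\|d_m\|^2+\frac8\kappa\eta_m^2a_m$. Also,
$$\|x_{m+1}-z_m\|^2\ge\tfrac12\|d_{m+1}\|^2-\sigma_m^2\|d_m\|^2.$$
Since $\sigma_m\to s\le\kappa/5$, we have $s_m+(1+\kappa)\sigma_m^2\le\kappa/4$ for large $m$. Define
$$V_m=a_m-2s_mD(p,x_{m-1})+\tfrac\kappa2\|d_m\|^2.$$
The bound $2|D(p,x_{m-1})|\le 2a_m+2\|d_m\|^2$ shows that $V_m\ge a_m/2$ for large $m$. Substituting the estimates above into (4.1), we obtain
$$V_{m+1}\le\Big(1+2|s_{m+1}-s_m|+\frac{16\eta_m^2}\kappa\Big)V_m-\frac\kappa8\|d_m\|^2.$$

Thus $V_m$ converges, $\{x_m\}$ is bounded and $d_m\to0$. It follows that $z_m-x_m\to0$, and (4.1) gives $\rho_m\to0$. By Lemma 4.1, all weak cluster points of $\{x_m\}$ lie in $\Omega$. Moreover, $\|x_m-p\|^2-2sD(p,x_m)$ converges for each $p\in\Omega$.

Let $p$ and $q$ be weak cluster points. Subtracting the two convergent sequences associated with them shows that $\langle x_m-sTx_m,q-p\rangle$ converges. Passing to the limit along the two subsequences gives
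$$\|q-p\|^2=s\langle Tq-Tp,q-p\rangle\le s\|q-p\|^2.$$
Hence $p=q$. ∎

### 4.2. Constant parameters

In this subsection $\gamma_m=\gamma$ and $\theta_m=\theta$. We first rule out mappings that are not gradients.

**Lemma 4.2.** *Suppose that $T$ is not a gradient. For all $\gamma,\theta\ge0$ with $s=\gamma+\theta>0$ sufficiently small, there are an admissible problem and a nonempty open set of pairs $(x_0,x_1)$ from which $\{x_m\}$ does not converge weakly.*

*Proof.* Take $p$, $C$ and $\Pi$ from Lemma 2.2, and translate so that $p=0$. For $x\in C$, put $\widetilde Tx=\Pi(Tx-T0)$. Its derivative at $0$ can be written as
$$B=B_0-bJ,$$
where $B_0$ is symmetric, $b>0$, and $J$ is one of the two quarter turns of $C$.

Let $\varepsilon=s^2\le\mu$, $G(x)=-\varepsilon J\Pi x/\tau_1$ and $S=I$. This problem is admissible, with $\Omega=\{0\}$ and $\tau_m=\tau_1$. The normal vector defining $C_m$ is $z_m-\Pi z_m$, so
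$$x_{m+1}=\big((1-\varepsilon^2)I+\varepsilon J\big)\Pi z_m\in C.$$

All constants in $O(\cdot)$ below are absolute. Suppose that

$$x_{m-1},x_m\in C,\qquad\|d_m\|<2\varepsilon\|x_m\|. \tag{4.4}$$

By (3.2),
$$\Pi z_m=x_m+O(s\varepsilon)\|x_m\|,\qquad x_{m+1}-\Pi z_m=\varepsilon Jx_m+O(\varepsilon^2)\|x_m\|.$$
For small $s$, condition (4.4) therefore passes to $m+1$. It holds at $m=1$ when $x_0=x_1\in C\setminus\{0\}$. For every start, $x_2$ and $x_3$ lie in $C$ and depend continuously on $(x_0,x_1)$. Hence (4.4) holds for all $m\ge3$ on a nonempty open set of starts. In particular, $x_m\neq0$ for these starts and these $m$.

Suppose that one of these sequences converges weakly. It lies in a plane, so it converges in norm, and the recursion forces the limit to be $0$. Put $v_m=x_m-s\widetilde Tx_{m-1}$. Since $\|e_m\|\le s^2\|d_m\|$,
$$v_{m+1}-v_m=x_{m+1}-\Pi z_m+\Pi e_m=\varepsilon Jx_m+O(\varepsilon s^2)\|x_m\|.$$
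For large $m$, differentiability at $0$ and (4.4) give $\widetilde Tx_{m-1}=Bx_m+O(s)\|x_m\|$. Therefore $v_m\ne0$ and $x_m=(I+sB)v_m+O(s^2)\|v_m\|$.

Let $M=I+sB_0$, which is positive definite. Then
$$v_{m+1}-v_m=\varepsilon JMv_m+\varepsilon sb\,v_m+O(\varepsilon s^2)\|v_m\|,$$
and consequently
$$\langle Mv_{m+1},v_{m+1}\rangle-\langle Mv_m,v_m\rangle=\varepsilon s\big(2b+O(s)\big)\|v_m\|^2.$$
This is positive when $s$ is small compared with $b$, which contradicts $v_m\to0$. ∎

Write Step 1 as $z_m=Z(x_m,x_{m-1})$. Directly from its definition,

$$\begin{aligned}\|Z(x,y)-x\|&\le\sigma\|x-y\|,\\ \|Z(x,y)-Z(x',y')\|&\le(1+\sigma)\|x-x'\|+\sigma\|y-y'\|.\end{aligned} \tag{4.5}$$

For distinct $a,b\in H$, define

$$f_1=Z(a,b)-b,\qquad f_2=Z(b,a)-a. \tag{4.6}$$

If the iterates alternate between $a$ and $b$, the rest of the algorithm has to supply the displacements $-f_1$ and $-f_2$. Without inertia these vectors are opposite. The next lemma shows that any deviation from collinearity can be exploited.

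**Lemma 4.3.** *Let $\sigma<\beta/2$, and suppose that $f_1$ and $f_2$ are linearly independent. There is an admissible problem with $C=H$ such that $x_{2m}\to b$ and $x_{2m+1}\to a$ in norm for every $(x_0,x_1)$ near $(b,a)$.*

*Proof.* Put $d=a-b$, $z^1=Z(a,b)$ and $z^2=Z(b,a)$. By (4.5),
$$z^1-z^2=d+w,\qquad f_1-f_2=2d+w,\qquad\text{where }\|w\|\le2\sigma\|d\|<\|d\|.$$
Let $e$ be the unit vector along $f_1-f_2$, and write $t(x)=\langle x,e\rangle$. Then $t(d)>0$ and $t(z^1-z^2)>0$. The sine of the angle between $d$ and $e$ is at most $\sigma$.

For $\Lambda_2>0$, put $\Lambda_1=\Lambda_2+\|f_1-f_2\|$ and
$$v=f_1-\Lambda_1e=f_2-\Lambda_2e,\qquad u^1=z^1-\Lambda_1e=b+v,\qquad u^2=z^2-\Lambda_2e=a+v.$$
The vectors $e$ and $v$ are independent, since their span contains $f_1$ and $f_2$. Fix $\Lambda_2$ so large that the four numbers $t(z^i),t(u^i)$ are distinct.

*The bifunction.* Choose $t_0$ below these four numbers. Choose a Lipschitz function $h$ that vanishes on $(-\infty,t_0]$, is positive on $(t_0,\infty)$, and satisfies
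$$h(\xi)=\Lambda_i\ \text{ near }t(z^i),\qquad h(\xi)=\Lambda_i+\xi-t(u^i)\ \text{ near }t(u^i).$$
Let $G(x)=h(t(x))e/\tau_1$. If $g(x,y)\ge0$, then $t(y)\ge t(x)$ or $t(x)\le t_0$. In either case $g(y,x)\le0$. Thus $g$ is pseudomonotone, and $EP(g)=\{x:t(x)\le t_0\}$.

If $\tau_m=\tau_1$ and $z_m$ is near $z^i$, then $C_m=H$ and

$$y_m=z_m-\Lambda_ie,\qquad u_m=u^i+P_{e^\perp}(z_m-z^i). \tag{4.7}$$

Here $\Delta_m=t(z_m-z^i)^2/\tau_1$, whereas $\|z_m-y_m\|=\Lambda_i$. So (3.1) gives $\tau_{m+1}=\tau_1$ when $z_m$ is close enough to $z^i$.

*The mapping $S$.* Let $\ell$ be the line through $u^1-v/\beta$ and $u^2-v/\beta$. Its direction is $d$. By independence, there is a vector $k$ with $\langle k,e\rangle<0$ and $\langle k,v\rangle<0$. Choose $r>0$ with $\langle k,v\rangle/\beta+r\|k\|<0$, and put
$$\Psi(x)=\langle v,x\rangle/\beta+r\operatorname{dist}(x,\ell).$$
Take $c<\min_i\Psi(u^i-v/\beta)$, and let $S$ be the proximal mapping of the convex function $\max\{\Psi,c\}$. Then $S$ is nonexpansive and $F(S)=\{\Psi\le c\}$. Large positive multiples of $k$ belong to both $F(S)$ and $EP(g)$, so the problem is admissible.

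For $u$ near $u^i$, the proximal mapping of $\Psi$ sends $u$ to $P_\ell(u-v/\beta)$. Near this point $\Psi>c$, so it is also $Su$. Writing $P_d$ for the projection onto $\mathbb Rd$, we have

$$Su=u^i-v/\beta+P_d(u-u^i). \tag{4.8}$$

*The cycle.* By (4.7) and (4.8), for $z_m$ near $z^i$,
$$x_{m+1}=(u^i-v)+\big((1-\beta)I+\beta P_d\big)P_{e^\perp}(z_m-z^i).$$
Here $u^1-v=b$ and $u^2-v=a$. The linear operator in this formula has norm at most $1-\beta+\beta\sigma$.

Let $\delta_m$ be the distance from $x_m$ to $b$ for even $m$, and to $a$ for odd $m$. Near the cycle, (4.5) gives
$$\delta_{m+1}\le(1-\beta+\beta\sigma)(1+2\sigma)\max\{\delta_m,\delta_{m-1}\}.$$
The factor is at most $1+2\sigma-\beta<1$. So a small neighborhood of the cycle is invariant, $\tau_m=\tau_1$ there, and $\delta_m\to0$. ∎

We now show that every non-affine gradient satisfies the independence hypothesis of Lemma 4.3 once the parameters are small.

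**Lemma 4.4.** *Let $\dim H\ge2$, and let $T=\nabla\varphi$ be nonexpansive. Suppose there are positive pairs $(\gamma,\theta)$ tending to $(0,0)$ for each of which $f_1$ and $f_2$ are linearly dependent for all $a\ne b$. Then $T$ is affine.*

*Proof.* Put $q(c,d)=\|T(c+d)-Tc\|$.

*Step 1: $q(c+n,d)=q(c,d)$ whenever $n\perp d$.* Let $d=a-b\neq0$ and $X=Ta-Tb$. From (3.2),
$$f_1+f_2=\theta E,\qquad E=T(a+\gamma X)-Ta+T(b-\gamma X)-Tb,\qquad\|E\|\le2\gamma\|d\|.$$
Also, $\|f_1-d\|\le\sigma\|d\|$. For the given parameter pairs with $\sigma\le1/2$, dependence implies that $E$ is a multiple of $f_1$ with coefficient at most $4\gamma$ in absolute value. Hence

$$|\langle E,n\rangle|\le4\gamma\sigma\|d\|\|n\|\qquad\text{for }n\perp d. \tag{4.9}$$

Apply this to $b_t=c+tn$ and $a_t=b_t+d$, where $0\le t\le1$. Denote the corresponding vectors by $X_t$ and $E_t$. The curve $X_t$ is Lipschitz, and so is
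$$\Phi(t)=\varphi(a_t+\gamma X_t)-\varphi(a_t)+\varphi(b_t-\gamma X_t)-\varphi(b_t).$$
For almost every $t$,
$$\frac{\Phi'(t)}\gamma=\frac{\langle E_t,n\rangle}\gamma+\big\langle T(a_t+\gamma X_t)-T(b_t-\gamma X_t),\,X_t'\big\rangle.$$
Integrate over $[0,1]$ and let $(\gamma,\theta)\to(0,0)$ along the given pairs. We have $\Phi(t)/\gamma\to\|X_t\|^2$, and the first term on the right tends to zero uniformly by (4.9). Therefore
$$\|X_1\|^2-\|X_0\|^2=\int_0^1\langle X_t,X_t'\rangle\,dt=\tfrac12\big(\|X_1\|^2-\|X_0\|^2\big).$$
Thus $\|X_1\|=\|X_0\|$.

*Step 2: $q(c,d)$ does not depend on $c$.* Fix $c,c'$ and $d\ne0$. Let $d'$ be close to $d$ but not parallel to it. The hyperplanes $c+d^\perp$ and $c'+(d')^\perp$ meet at some point $c''$. By Step 1,
$$q(c,d)=q(c'',d),\qquad q(c',d')=q(c'',d').$$
Since $q$ is $1$-Lipschitz in its second variable, $|q(c,d)-q(c',d)|\le2\|d-d'\|$. Let $d'\to d$. By polarization, we conclude that

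$$c\mapsto\langle T(c+x)-Tc,\ T(c+y)-Tc\rangle\quad\text{is constant for all }x,y\in H. \tag{4.10}$$

*Step 3: $T$ has a symmetric derivative at every point.* Fix $h\in H$ and put $Q_t(c)=(T(c+th)-Tc)/t$. By (4.10), $\|Q_t(c)-Q_{t'}(c)\|$ does not depend on $c$. The curve $t\mapsto T(th)$ has a point of differentiability, so $Q_t(c)$ converges as $t\to0$ for one $c$. It therefore converges uniformly for all $c$.

The limit $B(c)h$ is continuous in $c$ and has norm at most $\|h\|$. Schwarz's theorem, applied to $\varphi$ on planes, gives
$$\langle B(c)h,h'\rangle=\langle h,B(c)h'\rangle.$$
Hence $B(c)$ is a bounded self-adjoint linear operator.

*Step 4: the derivative is constant.* Put $\xi_x=Tx-T0$ and $L_x=B(x)-B(0)$. Differentiating (4.10) at $c=0$ and using self-adjointness gives
$$L_x\xi_y=-L_y\xi_x.$$
The function $N(x,y,z)=\langle L_x\xi_y,\xi_z\rangle$ is thus antisymmetric in $(x,y)$ and symmetric in $(y,z)$. Such a function vanishes, because
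$$N(x,y,z)=-N(y,x,z)=-N(y,z,x)=N(z,y,x)=N(z,x,y)=-N(x,z,y)=-N(x,y,z).$$

Let $Y$ be the closed span of the vectors $\xi_x$. All increments of $T$ lie in $Y$, so the range of $L_x$ lies in $Y$. Since $N=0$, the operator $L_x$ vanishes on $Y$. By self-adjointness, it also vanishes on $Y^\perp$. Hence $B(x)=B(0)$ for all $x$, and $T$ is affine. ∎

**Remark 4.1.** The symmetry argument in Step 4 is the classical one that gives uniqueness of the Levi-Civita connection. Property (4.10) alone does not force $T$ to be affine, since it also holds for the screw maps of von Neumann and Schoenberg [18], such as $t\mapsto(\cos t,\sin t)$. The gradient structure is used in both Step 1 and Step 4.

**Theorem 4.2.** *Let $\dim H\ge2$, let $T:H\to H$ be nonexpansive, and run Algorithm 3.1 with constant parameters $\gamma,\theta>0$.*

*(a) If $T$ is affine with self-adjoint linear part and $\gamma+\theta+\gamma\theta\le\kappa/5$, then $\{x_m\}$ converges weakly to a point of $\Omega$, for every admissible problem and every starting pair.*

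*(b) For every other $T$, there is $\varepsilon_0=\varepsilon_0(T,\mu,\beta)>0$ with the following property. For all $\gamma,\theta\in(0,\varepsilon_0)$, there are an admissible problem and a nonempty open set of starting pairs from which $\{x_m\}$ does not converge weakly. If $T$ is a gradient, the problem can be chosen so that these sequences approach a cycle of period two.*

*Proof.* Part (a) is Theorem 4.1(a). In part (b), Lemma 4.2 applies if $T$ is not a gradient.

If $T$ is a gradient, then it is not affine, since an affine gradient falls under (a). By Lemma 4.4, there is $\varepsilon_0>0$ such that, for each $(\gamma,\theta)\in(0,\varepsilon_0)^2$, some pair $a\neq b$ makes $f_1$ and $f_2$ independent. Decrease $\varepsilon_0$ so that $\sigma<\beta/2$, and apply Lemma 4.3. ∎

**Corollary 4.1.** *Let $2\le\dim H<\infty$, and let exactly one of the constants $\gamma,\theta$ be positive. For all sufficiently small values of that constant, with a threshold that may depend on $T$, Algorithm 3.1 converges on every admissible problem from every start if and only if $T$ is a gradient.*

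*Proof.* Here $\eta=0$, and $T$ is weakly continuous. Combine Theorem 4.1(b) with Lemma 4.2. ∎

### 4.3. Vanishing parameters

For gradients and nonincreasing null parameters, Theorem 4.1(b) requires only $\sum\eta_m^2<\infty$. We now show that this condition has the correct order.

**Theorem 4.3.** *Let $\dim H\ge2$. There is a nonexpansive gradient $T$ with the following property. Whenever $\gamma_m,\theta_m$ are nonincreasing, tend to zero and satisfy*
$$\liminf_{m\to\infty}\sqrt m\,\gamma_m\theta_m>0,$$
*there are an admissible problem and a starting pair for which $\|x_m\|\to\infty$.*

*Proof.* It suffices to treat $H=\mathbb R^2$. In general, compose the mappings below with the orthogonal projection onto a plane, and start in that plane.

*Step 1: the mapping.* In polar coordinates $(r,\vartheta)$, put $\chi=2\vartheta+\log r$ and

$$\varphi(x)=\tfrac16r^2\cos\chi,\qquad\varphi(0)=0,\qquad T=\nabla\varphi. \tag{4.11}$$

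Away from $0$, the Hessian in the polar frame is
$$B=\frac16\begin{pmatrix}\cos\chi-3\sin\chi&-2(\sin\chi+\cos\chi)\\-2(\sin\chi+\cos\chi)&-2\cos\chi-\sin\chi\end{pmatrix}.$$
Its Frobenius norm is at most $\sqrt{31}/6<1$, so $T$ is nonexpansive. Also, $\|\nabla B\|=O(1/r)$.

Let $J$ be the counterclockwise quarter turn, and define
$$W(x)=-\frac{r^2}{144}(3\sin2\chi+5\cos2\chi).$$
The off-diagonal entry of $B^2$ is $B_{12}\operatorname{tr}B$. Therefore

$$\langle B^2Jx,x\rangle=\frac{r^2}{36}(5-3\cos2\chi+5\sin2\chi)=\frac5{36}r^2+\langle\nabla W(x),Jx\rangle. \tag{4.12}$$

*Step 2: the problem and an energy estimate.* For $k\ge1$, to be chosen below, let
$$\lambda_0=\frac\mu{1+2k},\qquad\lambda(x)=\frac{\lambda_0}{(1+\|x\|^2)^k},\qquad G(x)=-\frac{\lambda(x)Jx}{\tau_1}.$$
Take $C=H$ and $S=I$. The numbers $g(x,y)$ and $g(y,x)$ have opposite signs or both vanish, so $g$ is pseudomonotone. The mapping $\tau_1G$ is $\mu$-Lipschitz. Thus the problem is admissible, $\tau_m=\tau_1$, and
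$$y_m=z_m+\lambda(z_m)Jz_m,\qquad x_{m+1}=z_m+\lambda(y_m)Jy_m.$$

Write $r_m=\|x_m\|>0$ and $\varepsilon_m=\lambda(x_m)$. Let $\delta$ be smaller than a suitable absolute constant. Constants in $O(\cdot)$ will again be absolute. Suppose that

$$s_m\le\delta,\qquad k\varepsilon_m\le\delta,\qquad\|d_m\|\le2\varepsilon_mr_m. \tag{4.13}$$

Since $\|\nabla\log\lambda(x)\|\le2k/\|x\|$, the values of $\lambda$ at $z_m$, $y_m$ and $x_{m+1}$ are $\varepsilon_m(1+O(\delta))$. Also, $z_m-x_m=O(\delta\varepsilon_mr_m)$. It follows that

$$d_{m+1}=\varepsilon_{m+1}Jx_{m+1}+O(\delta\varepsilon_{m+1}r_{m+1}). \tag{4.14}$$

In particular, the last inequality in (4.13) passes to $m+1$. Furthermore, $\langle Jy_m,z_m\rangle=-\lambda(z_m)\|z_m\|^2$, so
$$r_{m+1}^2=\|z_m\|^2+O(\varepsilon_m^2r_m^2).$$

Assume now that (4.13) holds at both $m-1$ and $m$. Taylor expansion gives
$$e_m=\eta_mB(x_m)^2d_m+O(\varepsilon_m^2r_m).$$
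By (4.12), and by (4.14) at the preceding index,
$$\langle B(x_m)^2d_m,x_m\rangle=\tfrac5{36}\varepsilon_mr_m^2+W(x_m)-W(x_{m-1})+O(\delta\varepsilon_mr_m^2).$$
Define
$$V_m=r_m^2-2s_mD(0,x_{m-1})-2\eta_mW(x_{m-1})=r_m^2(1+O(\delta)),$$
and put $\nu_m=\sigma_m-\sigma_{m+1}\ge0$. Expanding $\|z_m\|^2$ by (3.2) and (2.1), we obtain
$$V_{m+1}-V_m=\Big[\Big(\tfrac5{18}+O(\delta)\Big)\eta_m\varepsilon_m+O(\varepsilon_m^2+\nu_m)\Big]r_m^2.$$
Since $5/18>1/4$, there is an absolute constant $K\ge1$ such that, for small $\delta$,

$$V_{m+1}\ge V_m\Big(1+\tfrac14\eta_m\varepsilon_m-K\varepsilon_m^2-K\nu_m\Big). \tag{4.15}$$

*Step 3: choice of the constants and of the start.* Take $\alpha>0$ such that $\eta_m\ge\alpha/\sqrt m$ for large $m$. Fix $k\ge\max\{1,128K/\alpha^2\}$. Then choose $\delta$ so that $k\delta$ is smaller than a suitable absolute constant.

Define $A_1=0$ and $A_{m+1}=\sigma_mA_m+1$. Since $\sigma_m\to0$, we have $A_m\to1$. Choose $M$ so that, for all $m\ge M-1$,
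$$s_m\le\delta,\qquad\eta_m\ge\frac\alpha{\sqrt m},\qquad\frac{16}{\alpha\sqrt m}\le\delta,\qquad A_m\le\tfrac32.$$

Start from $x_0=x_1$ with norm $R$. For fixed $M$ and $R\to\infty$, induction on $m\le M$ gives
$$r_m/R\to1,\qquad\|d_m\|\le(A_m+o(1))\lambda(x_1)R.$$
Indeed, each step satisfies $\|d_{m+1}\|\le\sigma_m\|d_m\|+(1+o(1))\lambda(x_1)R$. For large $R$, condition (4.13) therefore holds at $M-1$ and $M$.

*Step 4: escape to infinity.* For $m\ge M$, put
$$U_m=V_m\prod_{j=M}^{m-1}(1-K\nu_j)^{-1},\qquad Y_m=U_m^k/\lambda_0.$$
Since $\sum_{j\ge M}\nu_j\le2\delta$, we have $U_m=r_m^2(1+O(\delta))$ whenever the estimates of Step 2 apply. If also $U_m\ge U_M$ and $R$ is large, then $r_m^2\ge1/\delta$. By our choice of $\delta$, this implies

$$\tfrac12\le Y_m\varepsilon_m=\Big(\frac{U_m}{1+r_m^2}\Big)^k\le2. \tag{4.16}$$

Increase $R$ so that $Y_M\ge k\alpha\sqrt M/8$. We show by induction that (4.13) holds, $U_m\ge U_M$, and $Y_m\ge k\alpha\sqrt m/8$ for all $m\ge M$.

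If these statements hold up to $m$, then (4.16) gives
$$\varepsilon_m\le\frac{16}{k\alpha\sqrt m}\le\frac{\eta_m}{8K}.$$
By (4.15), $U_{m+1}\ge U_m(1+\eta_m\varepsilon_m/8)$. Hence
$$Y_{m+1}\ge Y_m+\frac{k\eta_m}{16}\ge\frac{k\alpha}8\Big(\sqrt m+\frac1{2\sqrt m}\Big)\ge\frac{k\alpha}8\sqrt{m+1}.$$
Applying (4.16) at $m+1$ gives $k\varepsilon_{m+1}\le\delta$. Together with (4.14), this proves (4.13) at $m+1$ and closes the induction. Thus $Y_m\to\infty$, and so $r_m\to\infty$. ∎

**Corollary 4.2.** *Let $\dim H\ge2$ and $\gamma_m=\theta_m=m^{-a}$ with $a>0$. Algorithm 3.1 converges weakly for every nonexpansive gradient $T$, every admissible problem and every start if and only if $a>1/4$.*

*Proof.* Apply Theorem 4.1(b) when $a>1/4$, and Theorem 4.3 when $a\le1/4$. ∎

## 5. Examples

Both examples are exact and involve no numerical simulation.

**Example 5.1.** Let $H=\mathbb R^2$, and let $T(\xi_1,\xi_2)=(\max\{\xi_1,0\},\xi_2)$ be the projection onto a half-plane. For $a=(1,1)$ and $b=(0,0)$, the vectors (4.6) are
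$$f_1=(1+\sigma)(1,1),\qquad f_2=-(1+\sigma)(1,1)+(\gamma\theta,0).$$
Their determinant is $-(1+\sigma)\gamma\theta$. By Lemma 4.3, for every $\gamma,\theta>0$ with $\sigma<\beta/2$, some admissible problem has $\{a,b\}$ as an attracting cycle. If also $\sigma\le\kappa/5$, then Theorem 4.1(b) shows that switching off either inertial step restores convergence on that same problem, from every start.

**Example 5.2.** For some gradients, failure occurs already on a linear monotone problem. Let $T$ be given by (4.11), and take constant $\gamma,\theta>0$ with $\gamma+\theta\le\delta$, where $\delta$ is the small absolute constant from Step 2 of Theorem 4.3. Set $C=\mathbb R^2$, $S=I$ and
$$G(x)=-\varepsilon Jx/\tau_1,\qquad0<\varepsilon\le\min\{\mu,\ \gamma\theta/(8K)\}.$$
The computation in that step applies with the constant function $\lambda=\varepsilon$ and with $\nu_m=0$. From any $x_0=x_1\ne0$, it gives
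$$V_{m+1}\ge(1+\gamma\theta\varepsilon/8)V_m\qquad(m\ge2).$$
The iterates therefore diverge geometrically, although $\Omega=\{0\}$.

## 6. Conclusions

In dimension at least two, the mappings that support two small constant inertial parameters in (1.2) on all admissible problems are exactly the affine mappings with self-adjoint linear part. For other gradients the obstruction is the interaction term of size $\gamma_m\theta_m$. It can be removed in finite dimensions by switching off one step, and in any Hilbert space by using nonincreasing null parameters with a square-summable product. For equal power-law parameters, the critical exponent over all gradients is $1/4$.

Two questions remain open. We do not know whether the threshold $\varepsilon_0$ in Theorem 4.2(b) can be chosen independently of $T$. Also, the cycles of Lemma 4.3 use bifunctions that are pseudomonotone but not monotone, so our results do not classify the mappings that are safe for monotone problems alone.
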